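# Theorems of the Alternative with Integer Variables and Multipliers of Low Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giannessi's theorem of the alternative for cone functions on a convex set is extended to systems in which $p$ of the variables must be integers, or must lie in an arbitrary additive subgroup of $\mathbb R^p$. The multipliers become polynomials in these variables. Their degree is $O(p\log(p+1))$, regardless of the data, the number of constraints, and the range of the variables. For a closed system with compact domain and continuous data, one sum-of-squares multiplier suffices. In general, a finite lexicographic list of multipliers gives an exact alternative, with no regularity, continuity, or boundedness assumption. Degree $p$ can be necessary, so the bound is optimal up to a logarithmic factor.

**Key Words.** Theorems of the alternative, cone functions, mixed-integer systems, polynomial multipliers, sums of squares, optimality conditions, duality.

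## 1. General Setting for Polynomial Multipliers

Let $p,q\ge0$, and write the points of $\mathbb R^p\times\mathbb R^q$ as $x=(z,y)$. Fix a convex set $X\subseteq\mathbb R^p\times\mathbb R^q$ and an additive subgroup $G\subseteq\mathbb R^p$, and put

$$X_G=\{(z,y)\in X: z\in G\}.$$

The main case is $G=\mathbb Z^p$. Let $C\subseteq\mathbb R^\nu$ be a closed convex cone, with dual cone $C^*$. Let $F:X\to\mathbb R^\nu$ be a *$C$-function*, that is,

$$F\Big(\sum_k t_kx_k\Big)-\sum_k t_kF(x_k)\in C \tag{1}$$

for every convex combination of points of $X$. Finally, let $\mathcal H\subset\mathbb R^\nu$ be a nonempty convex cone with $0\notin\mathcal H$ and $\mathcal H+C\subseteq\mathcal H$. We study the systems

$$F(x)\in\mathcal H,\qquad x\in X_G, \tag{2a}$$

$$F(x)\in C,\qquad x\in X_G. \tag{2b}$$

Giannessi (Ref. 1, Theorem 3.1) treats (2a) for $p=0$, $C=U\times V$, and $\mathcal H=(\operatorname{int}U)\times V$, where $U,V$ are closed convex cones. He characterizes impossibility by a constant multiplier $(\theta,\lambda)$, together with the impossibility of a residual system when $\theta=0$. He also asks which other separation functions give an alternative, and proposes discrete problems as an application. Once $p>0$, a constant multiplier is no longer enough. We let it depend polynomially on $z$.

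**Definition 1.1.** $\Sigma_d$ is the set of finite sums of squares of real polynomials in $z$ of degree at most $d$. A *sum-of-squares multiplier of order $d$* for $C$ is a finite sum

$$\lambda(z)=\sum_k\sigma_k(z)\lambda_k,\qquad \sigma_k\in\Sigma_d,\quad\lambda_k\in C^*.$$

For a real vector $v$, we write $v\succ0$ if $v\neq0$ and its first nonzero entry is positive, and $v\preceq0$ otherwise.

**Theorem 1.1.** There is an absolute constant $c$ such that, in the above setting, the following statements hold with $d=\lceil c\,p\log(p+1)\rceil$.

(i) System (2a) is impossible iff there is a matrix $\Lambda(z)$, whose entries are polynomials of degree at most $2d$, such that

$$\Lambda(z)h\succ0,\qquad\forall z\in\mathbb R^p,\ \forall h\in\mathcal H, \tag{3a}$$

$$\Lambda(z)F(z,y)\preceq0,\qquad\forall (z,y)\in X_G. \tag{3b}$$

(ii) Let $X_G$ be compact and $F$ be continuous on it. System (2b) is impossible iff there is a sum-of-squares multiplier $\lambda$ of order $d$ such that

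$$\langle\lambda(z),F(z,y)\rangle<0,\qquad\forall(z,y)\in X_G. \tag{4}$$

(iii) For every $p\ge1$, there is an instance with $G=\mathbb Z^p$, $X=[0,1]^p$, and $F$ affine, in which both systems are impossible, and every $\Lambda$ as in (i) and every $\lambda$ as in (ii) has degree at least $p$.

In the language of Ref. 1, condition (3a) says that the first nonzero entry of $\Lambda(z)h$ is a weak separation function for $\mathbb R^p\times\mathcal H$. Part (i) says that this finitely parametrized family guarantees alternative.

At $p=0$, the matrix is constant. Its first nonzero row is Giannessi's multiplier, and the other rows replace his residual system. This case is known from lexicographic separation (Ref. 2); compare also facial reduction (Ref. 3).

For $p>0$, the closest results are of two kinds. Certificates in the line of Doignon's theorem (Ref. 4) use up to $2^p$ separate multiplier vectors or subgradients. Baes, Oertel, and Weismantel (Ref. 5) obtain them under a Slater-type condition; see also Ref. 6. Polynomial certificates are classical for binary variables (Ref. 7) and for finite grids (Ref. 8). They require no convexity, but their degree bounds grow with the number of values that each variable can take. We know of no earlier bound, depending on $p$ alone, for the degree of multipliers in general integer variables.

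The proof rests on a fact of independent interest, Theorem 3.1 below: every finitely supported measure on $G$ can be reweighted by a sum of squares of degree $O(p\log(p+1))$ so that its barycenter lies in $G$. Section 2 supplies the geometry for this result, and Section 4 deduces Theorem 1.1.

## 2. Lattice Coverings

Call a finite nonempty set $A\subset\mathbb Z^n$ *covering* if

$$\operatorname{conv}A+\big(\mathbb Z^n\cap\operatorname{span}(A-A)\big)=\operatorname{aff}A.$$

Singletons are covering.

The next two lemmas are variants of results of Luo (Ref. 9), and we claim no novelty for their substance. Luo minimizes a score, and then either splits the set or obtains a covering from Hörmander's theorem. A related variational argument is used by Wang and Xue (Ref. 10), following Ref. 11. We give proofs, so that nothing below depends on these preprints.

Put $\mathbb T=(\mathbb C\setminus\{0\})^n$ and $\mathbf 1=(1,\dots,1)$. Two classical facts are needed.

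(A) Fix $0<t<1$, a tuple length, and a finite set of exponents. Among the tuples $(h_l)$ of Laurent polynomials with these exponents, those for which $(\sum_l|h_l|^2)^{-t}$ is not integrable near $\mathbf 1$ form an algebraic set. This is Varchenko's semicontinuity theorem. By Ref. 12, Theorem 3.1 and Propositions 1.5 and 1.7, the set is analytic; being a cone, it is algebraic.

(B) Let $\psi$ be the sum of a plurisubharmonic function and a smooth strictly plurisubharmonic function on $\mathbb T$. Let $\chi$ be smooth and compactly supported, with $\int|\bar\partial\chi|^2e^{-\psi}<\infty$. Then, $\bar\partial u=\bar\partial\chi$ has a solution with $\int|u|^2e^{-\psi}<\infty$ (Hörmander, Ref. 13, Section 2.2).

**Lemma 2.1.** Every finite nonempty $A\subset\mathbb Z^n$ can be partitioned into at most $4^n$ covering sets.

**Proof.** *Step 1: A potential.* Let $f=(f_1,\dots,f_N)$ be an ordered basis of the complex span of the monomials $\zeta^a$, $a\in A$. For a finite nonempty set $R$ of rational probability vectors in $\mathbb R^N$, put

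$$\varphi_{f,R}=\log\sum_{\rho\in R}\prod_{i=1}^N\big(|f_1|^2+\dots+|f_i|^2\big)^{\rho_i},\qquad \operatorname{Ent}R=\min_{\rho\in R}\sum_i\rho_i\log\frac1{\rho_i}.$$

The function $\varphi_{f,R}$ is plurisubharmonic. Define

$$\eta(f,\zeta)=\sup\{\operatorname{Ent}R: e^{-\varphi_{f,R}}\text{ is integrable near }\zeta\},\qquad \Psi(A)=\inf_f e^{\eta(f,\mathbf 1)}.$$

The choice $R=\{e_N\}$, where $e_N=(0,\dots,0,1)$, shows that $\Psi(A)\ge1$.

The number $\eta$ is unchanged if $f_i$ is rescaled, or if multiples of $f_1,\dots,f_{i-1}$ are added to it. The number $\Psi(A)$ is unchanged by integer translations of $A$, by unimodular maps, and by deleting variables that do not occur.

Let $D\ge2$ be a common denominator for $R$. Up to bounded factors, $e^{\varphi_{f,R}}$ equals $(\sum_l|h_l|^2)^{1/D}$, where the $h_l$ are products of the $f_i$. By (A), the sublevel sets of $f\mapsto\eta(f,\mathbf 1)$ are Zariski closed in the variety of bases. Descending chains of such sets stabilize. Hence, the infimum defining $\Psi(A)$ is attained.

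*Step 2: $\Psi(A)\le4^n$.* Expand at $\mathbf 1$, using a monomial order that refines degree. Choose a basis whose lowest terms $(\zeta-\mathbf 1)^{\alpha_i}$ are distinct, with $|\alpha_1|\ge\dots\ge|\alpha_N|$. The function $|\zeta-\mathbf 1|^{-2n}$ is not integrable near $\mathbf 1$. Thus, if $e^{-\varphi_{f,R}}$ is integrable there, some $\rho\in R$ has $\sum_i\rho_i|\alpha_i|<n$. By Jensen's inequality,

$$\sum_i\rho_i\log\frac1{\rho_i}\le(\log2)\sum_i\rho_i|\alpha_i|+\log\sum_i2^{-|\alpha_i|}\le n\log4.$$

It remains to show, by induction on $|A|$, that $A$ has a partition into at most $\Psi(A)$ covering sets. We may assume that $|A|\ge2$ and $\operatorname{aff}A=\mathbb R^n$. Let $f$ be a minimizing basis, and put $\eta_0=\eta(f,\mathbf 1)$. For $w\in\mathbb T$, the functions $f_i(w\zeta)$ form another basis, whose value of $\eta$ at $\mathbf 1$ is $\eta(f,w)$. Hence, $\eta(f,w)\ge\eta_0$, and

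$$\Gamma=\{w\in\mathbb T:\eta(f,w)=\eta_0\}$$

is an algebraic subset of $\mathbb T$.

*Step 3: If $\Gamma$ is finite, then $A$ is covering.* Take a small sphere centered at $\mathbf 1$ and disjoint from $\Gamma$. Enlarging $R$ increases $\varphi_{f,R}$. By compactness, there is therefore a single $R$ with $\operatorname{Ent}R>\eta_0$ for which $e^{-\varphi_{f,R}}$ is integrable near the whole sphere.

For a small rational $\delta>0$, the set $R'=(1-\delta)R+\delta e_N$ still has $\operatorname{Ent}R'>\eta_0$. Put

$$\psi_0=\log\sum_{a\in A}|\zeta^a|^2,\qquad\psi=(1-\delta)\varphi_{f,R}+\delta\psi_0.$$

The function $\psi$ differs from $\varphi_{f,R'}$ by a bounded amount. Thus, $e^{-\psi}$ is not integrable near $\mathbf 1$, although it is integrable near the sphere. Moreover, $\psi\le\psi_0+\text{const}$, and $\psi_0$ is strictly plurisubharmonic because $\operatorname{aff}A=\mathbb R^n$.

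Fix $v\in\mathbb R^n$. Let $\chi$ be a cutoff function that equals one near $\mathbf 1$ and whose derivatives are supported in a thin shell around the sphere. Apply (B) with the weight $\psi+\sum_j(v_j+1)\log|\zeta_j|^2$. The solution $u$ is holomorphic near $\mathbf 1$, so nonintegrability forces $u(\mathbf 1)=0$. Hence, $h=\chi-u$ is a nonzero holomorphic function on $\mathbb T$, and

$$\int_{\mathbb T}|h|^2e^{-\psi_0}\prod_j|\zeta_j|^{-2v_j-2}<\infty.$$

Let $\zeta^b$ occur in the Laurent expansion of $h$. In the variables $s_j=\log|\zeta_j|$, Parseval's identity gives

$$\int_{\mathbb R^n}\frac{e^{2\langle b-v,s\rangle}}{\sum_{a\in A}e^{2\langle a,s\rangle}}\,ds<\infty.$$

If $b-v$ were outside $\operatorname{conv}A$, the integrand would be at least $1/|A|$ on an open cone. Thus, $-v\in\operatorname{conv}A+\mathbb Z^n$. Since $v$ is arbitrary, $A$ is covering.

*Step 4: If $\Gamma$ is infinite, then $A$ splits.* In this case, $\Gamma$ contains an irreducible curve. Some coordinate is nonconstant on the curve, and hence has a zero on its smooth projective model. This yields points $w(t)\in\Gamma$, for small $t\ne0$, with

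$$w_j(t)=t^{m_j}(\gamma_j+O(t)),\qquad \gamma_j\neq0,\qquad m\in\mathbb Z^n\setminus\{0\}.$$

Order $A$ so that $\langle m,a\rangle$ is nondecreasing. After a triangular change of basis, the first exponents $a_i$ occurring in the $f_i$ are distinct. The limits

$$f_i'(\zeta)=\lim_{t\to0}t^{-\langle m,a_i\rangle}f_i(w(t)\zeta)$$

have the same first exponents, so they form a basis. By closedness of the sublevel sets, $\eta(f',\mathbf 1)\le\eta_0$.

Let $A_1,\dots,A_r$ be the level sets of $\langle m,\cdot\rangle$ on $A$. We have $r\ge2$. Each $f_i'$ is supported in one level set, and those supported in $A_s$ form an ordered basis $f^s$ for $A_s$.

Choose any sets $R_s$ with $e^{-\varphi_{f^s,R_s}}$ integrable near $\mathbf 1$, and any positive rational probability vector $(\theta_s)$. Place the coordinates of $R_s$ at the positions of $f^s$ in $f'$, and put $R=\sum_s\theta_sR_s$. Then,

$$\varphi_{f',R}\ge\sum_s\theta_s\varphi_{f^s,R_s}-\text{const},\qquad \operatorname{Ent}R=\sum_s\theta_s(\operatorname{Ent}R_s-\log\theta_s).$$

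By Hölder's inequality, $e^{-\varphi_{f',R}}$ is integrable near $\mathbf 1$. Taking suprema over the $R_s$ and then over $\theta$, we obtain $\Psi(A)\ge\sum_s\Psi(A_s)$. The induction hypothesis, applied to each $A_s$, finishes the proof. □

Below, volume in a space spanned by a lattice is normalized so that a fundamental domain has volume one. A *lattice subspace* $W$ is a subspace spanned by lattice vectors. It and its quotient carry the induced lattices, and $K/W$ is the image of $K$ in the quotient. A nonempty set in a space of dimension zero has volume one.

**Lemma 2.2.** Let $K$ be a convex body in an $n$-dimensional space with lattice $L$. There are a lattice subspace $W$ and a compact convex set $Q\subseteq W$, with $0\in Q$, such that $K$ contains a translate of $Q$ and

$$Q+(L\cap W)=W,\qquad\operatorname{vol}(K/W)\le16^n.$$

**Proof.** By averaging, some translate of $K$ contains at least $\operatorname{vol}K$ lattice points. By Lemma 2.1, it contains a covering set $A$ with $|A|\ge4^{-n}\operatorname{vol}K$. Translate $A$ by a lattice vector so that $0\in A$, and put $Q=\operatorname{conv}A$ and $W=\operatorname{span}A$.

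The set $Q$ contains a measurable fundamental domain of $L\cap W$. The translates of this domain by $A$ are disjoint and lie in $2Q$. Hence, $|A|\le2^n\operatorname{vol}Q$.

Next, $K+Q$ lies in a translate of $2K$, and each of its fibers over $K/W$ contains a translate of $Q$. Hence, $\operatorname{vol}Q\cdot\operatorname{vol}(K/W)\le2^n\operatorname{vol}K$. The three inequalities give the claim. □

We apply this lemma twice, first to a lattice and then to its dual.

**Theorem 2.1.** There is an absolute constant $c_1$ with the following property. Let $K\subset\mathbb R^n$, $n\ge1$, be a convex body with no integer point in its interior. Then, there are $k\ge1$ and an integer $k\times n$ matrix $\Pi$ of rank $k$ such that every class of $\mathbb R^k/\mathbb Z^k$ has a representative $\xi$ with

$$|\langle\xi,\Pi v\rangle|\le c_1k\log(n+1),\qquad\forall v\in K-K. \tag{5}$$

**Proof.** Put $m=\lfloor\log_2n\rfloor+2$ and $E_0=\mathbb R^n$. As long as $E_i\ne\{0\}$, apply Lemma 2.2 to the image $K_i$ of $m^{-1}K$ in $E_i$, and let $E_{i+1}$ be the resulting quotient. If the lattice translates of $rK_{i+1}$ cover $E_{i+1}$, then those of $(r+1)K_i$ cover $E_i$, because $K_i$ contains a translate of $Q$.

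Suppose that every step at least halves the dimension. Then, we reach $\{0\}$ after $r\le m-1$ steps, so every translate of $(r/m)K$ contains an integer point. One such translate lies in $\operatorname{int}K$, a contradiction.

Thus, at some step, $j_0=\dim E_{i+1}>\frac12\dim E_i$. The image $\bar K$ of $K$ in $E_{i+1}$ then satisfies

$$\operatorname{vol}\bar K\le(256m)^{j_0}. \tag{6}$$

Let $B$ be the polar body of $K-K$, and let $W_0$ be the orthogonal complement of the kernel of $\mathbb R^n\to E_{i+1}$. The lattice $\mathbb Z^n\cap W_0$ is dual to that of $E_{i+1}$, and $B\cap W_0$ is polar to $\bar K-\bar K$. The inequalities of Rogers and Shephard (Ref. 14) and of Bourgain and Milman (Ref. 15) state that

$$\operatorname{vol}(\bar K-\bar K)\le4^{j_0}\operatorname{vol}\bar K,\qquad \operatorname{vol}(\bar K-\bar K)\operatorname{vol}(B\cap W_0)\ge(c_0/j_0)^{j_0},$$

where $c_0>0$ is absolute. Put $\beta=c_0/(1024m)$. By (6), the inequality

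$$\operatorname{vol}(B\cap W)\ge(\beta/j)^j,\qquad j=\dim W, \tag{7}$$

holds for $W=W_0$.

Among the nonzero lattice subspaces satisfying (7), choose $W$ of least dimension $j$. The body $B'=(2^{10}j/\beta)(B\cap W)$ has volume at least $2^{10j}$. Apply Lemma 2.2 to $B'$, obtaining $Q\subseteq W'\subseteq W$, and put $k=\dim W'$. Among parallel sections of a symmetric convex body, the central one has the largest volume. Therefore,

$$\operatorname{vol}(B'\cap W')\ge\frac{\operatorname{vol}B'}{\operatorname{vol}(B'/W')}\ge2^{6j}.$$

In particular, $k\ge1$. If $k\le j/2$, the minimality of $j$ would give

$$\operatorname{vol}(B'\cap W')<(2^{10}j/k)^k\le2^{5j}\binom jk\le2^{6j}.$$

Hence, $k>j/2$, and

$$Q\subseteq Q-Q\subseteq2B'\subseteq(2^{12}k/\beta)B.$$

Take as rows of $\Pi$ a basis of $\mathbb Z^n\cap W'$. Since $Q+(\mathbb Z^n\cap W')=W'$, every class has a representative $\xi$ with $\Pi^T\xi\in Q$. This proves (5). □

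Inequality (6) is the subspace flatness estimate. It originates with Kannan and Lovász (Ref. 16), was proved with a power of the logarithm by Reis and Rothvoss (Ref. 17), and appears with one logarithm in Ref. 10. We need the dual covering property (5), because it controls polynomial interpolation.

## 3. Reweighting by Sums of Squares

**Lemma 3.1.** Let $S\subset\mathbb Z^k$ be finite and nonempty, and let $M>0$. Suppose that every class of $\mathbb R^k/\mathbb Z^k$ has a representative $\xi$ with $|\langle\xi,a-a'\rangle|\le M$ for all $a,a'\in S$. Then, every real function on $S$ is the restriction of a polynomial of degree at most $s=\lfloor2\pi eM\rfloor$.

**Proof.** Otherwise, there are reals $\gamma_a$, not all zero, such that $\sum_{a\in S}\gamma_aP(a)=0$ whenever $\deg P\le s$. Fix $a_0\in S$. The periodic function

$$\Phi(\xi)=\sum_{a\in S}\gamma_ae^{2\pi i\langle\xi,a-a_0\rangle}$$

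attains its maximum modulus $m>0$ at a representative $\xi$ as in the hypothesis.

The function $t\mapsto\Phi(t\xi)$ is bounded by $m$ on $\mathbb R$, and its frequencies lie in $[-2\pi M,2\pi M]$. By Bernstein's inequality (Ref. 18, Chapter 11), its derivative of order $s+1$ is bounded by $(2\pi M)^{s+1}m$. Its derivatives of orders $0,\dots,s$ vanish at zero. Taylor's formula at $t=1$ now gives

$$m\le\frac{(2\pi M)^{s+1}}{(s+1)!}\,m\le\Big(\frac{2\pi eM}{s+1}\Big)^{s+1}m<m,$$

a contradiction. □

Let $\mu$ be a finite positive measure with finite nonempty support $T$. Define

$$b(\sigma)=\frac{\int z\,\sigma(z)\,d\mu}{\int\sigma(z)\,d\mu},\qquad K_d(\mu)=\Big\{b(\sigma):\sigma\in\Sigma_d,\ \int\sigma\,d\mu>0\Big\}.$$

The set $K_d(\mu)$ is the convex hull of the points $\int zP^2d\mu$ with $\deg P\le d$ and $\int P^2d\mu=1$. In particular, it is compact.

The support of $\mu$ may extend far beyond $K_d(\mu)$. The next lemma shows that the nearby part of the support nevertheless determines the polynomials of low degree on all of it.

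**Lemma 3.2.** Let $\operatorname{aff}T=\mathbb R^r$, $r\ge1$, and $d\ge2r$. Then, $K=K_d(\mu)$ has nonempty interior. Moreover, a polynomial of degree at most $d-2r$ vanishes on $T$ whenever it vanishes on

$$A=T\cap\big(b(1)+4(K-K)\big).$$

**Proof.** If an affine function $\ell$ vanishes on $K$, then $\int\ell\,(1\pm\ell)^2d\mu=0$. Subtraction gives $\int\ell^2d\mu=0$, so $\ell=0$. This proves the first claim.

Let $\|\cdot\|$ be the norm with unit ball $K-K$. The dual unit ball has a $\frac12$-net $\mathcal N$ with at most $5^r$ points, and

$$\max_{\xi\in\mathcal N}\langle\xi,v\rangle\ge\|v\|/2,\qquad\forall v\in\mathbb R^r.$$

For $\xi\in\mathcal N$, put $\ell(z)=\langle\xi,z-b(1)\rangle$. Since $|\ell|\le1$ on $K$,

$$\Big|\int\ell P^2d\mu\Big|\le\int P^2d\mu,\qquad\deg P\le d.$$

Thus, on the polynomials of degree at most $d$, the symmetric form $(P,P')\mapsto\int\ell PP'd\mu$ has norm at most one with respect to $L^2(\mu)$. Taking $P'=\ell P$, we get

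$$\int(\ell P)^2d\mu\le\int P^2d\mu,\qquad\deg P\le d-1.$$

Now, let $\deg P\le d-2r$. Iterate this inequality $2r$ times and sum over $\mathcal N$:

$$\int\big(\|z-b(1)\|/2\big)^{4r}P^2d\mu\le5^r\int P^2d\mu.$$

If $P$ vanishes on $A$, the left-hand side is at least $16^r\int P^2d\mu$. Hence, $\int P^2d\mu=0$. □

**Theorem 3.1.** Put $c_2=16\pi ec_1$. Let $\mu$ be a finite positive measure whose support $T$ is a finite nonempty subset of $G$, of affine dimension $r$. Let $d$ be an integer with

$$d\ge c_2r\log(r+1)+3r.$$

Then, there are finitely many polynomials $P_i$ of degree at most $d$, none of which vanishes identically on $T$, and $\tau_i\in\Sigma_d$, such that

$$\sum_iP_i^2=1\ \text{ on }T,\qquad b(P_i^2+\tau_i)\in G\ \text{ for all }i. \tag{8}$$

**Proof.** We use induction on $r$. For $r=0$, take $P_1=1$ and $\tau_1=0$.

Let $r\ge1$. Translate by a point of $T$, so that $0\in T$. Replace $G$ by the subgroup generated by $T$, and $\mathbb R^p$ by its span. By the structure of closed subgroups, there are linear coordinates in which

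$$\operatorname{cl}G=\mathbb Z^n\times\mathbb R^{r-n}.$$

Let $K$ and $A$ be as in Lemma 3.2. That lemma, applied to the constant $1$, shows that $A\neq\varnothing$.

*Case 1: $\operatorname{int}K$ contains a point $z\in G$.* Write $z=\varepsilon b(1)+(1-\varepsilon)b(\sigma)$, with $0<\varepsilon<1$ and $\sigma\in\Sigma_d$. Then, $z=b(1+\tau_1)$ for a suitable positive multiple $\tau_1$ of $\sigma$. Take $P_1=1$.

*Case 2: $\operatorname{int}K$ does not meet $G$.* Then, it does not meet $\operatorname{cl}G$. Hence, $n\ge1$, and the projection of $K$ onto the first $n$ coordinates has no integer point in its interior. Apply Theorem 2.1 to this projection. We obtain a linear surjection $\Pi:\mathbb R^r\to\mathbb R^k$, $k\ge1$, which satisfies (5) and maps $G$ into $\mathbb Z^k$.

Since $A-A\subseteq8(K-K)$, Lemma 3.1 applies to $S=\Pi A$ with $M=8c_1k\log(r+1)$. Put $s=\lfloor c_2k\log(r+1)\rfloor$. For every $a\in S$, there is then a polynomial $L_a$ on $\mathbb R^r$, of degree at most $s$, which agrees on $A$ with the indicator of $\{\Pi z=a\}$.

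The polynomial $1-\sum_aL_a$ and the components of $L_a(z)(\Pi z-a)$ vanish on $A$. Their degrees are at most $s+1\le d-2r$. By Lemma 3.2, they vanish on $T$. Consequently, the nonempty sets

$$T_a=\{z\in T:\Pi z=a\},\qquad a\in S,$$

partition $T$, and $L_a$ agrees with the indicator of $T_a$ on the whole of $T$.

Each $T_a$ has affine dimension at most $r-k$, and

$$d-s\ge c_2(r-k)\log(r+1)+3r.$$

Apply the induction hypothesis to the restriction of $\mu$ to $T_a$, with $d-s$ in place of $d$. It gives polynomials $P_{a,i}$ and $\tau_{a,i}$. Since this restriction equals $L_a^2\mu$, the polynomials $L_aP_{a,i}$ and $L_a^2\tau_{a,i}$ satisfy (8). □

Reweighting a measure by sums of squares is an established device in polynomial optimization (Ref. 19). Theorem 3.1 adds that the barycenter can be placed exactly in $G$, at a degree independent of the measure.

## 4. Systems of Cone Functions

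**Proof of Theorem 1.1.** Put $c=c_2+3/\log2$. Then, $d$ satisfies the hypothesis of Theorem 3.1 for every $r\le p$.

We first enlarge the image space. Let $\mathcal P$ be the space of polynomials in $z$ of degree at most $2d$, and let $\mathcal L$ be the space of linear maps $M:\mathcal P\to\mathbb R^\nu$. For $z\in\mathbb R^p$ and $h\in\mathbb R^\nu$, define $[z,h]\in\mathcal L$ by

$$[z,h](P)=P(z)h.$$

The linear functionals on $\mathcal L$ correspond to the vectors $\lambda\in\mathcal P^\nu$, the value of $\lambda$ at $[z,h]$ being $\langle\lambda(z),h\rangle$.

Consider a nonempty finite sum

$$M=\sum_kt_k[z_k,F(x_k)],\qquad t_k>0,\quad x_k=(z_k,y_k)\in X_G. \tag{9}$$

Apply Theorem 3.1 to $\mu=\sum_kt_k\delta_{z_k}$, and put

$$\sigma_i=P_i^2+\tau_i,\qquad m_i=\int\sigma_i\,d\mu>0,\qquad\bar x_i=m_i^{-1}\sum_kt_k\sigma_i(z_k)x_k.$$

The convexity of $X$, together with (1) and (8), gives

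$$\bar x_i\in X_G,\qquad F(\bar x_i)\in m_i^{-1}M(\sigma_i)+C,\qquad\sum_iM(P_i^2)=M(1). \tag{10}$$

(i) *Sufficiency.* At a solution $x$ of (2a), conditions (3a) and (3b) contradict each other for $h=F(x)$.

*Necessity.* Let $\mathcal E$ be the convex cone consisting of zero and the sums (9). Put

$$\hat{\mathcal H}=\{M\in\mathcal L: M(1)\in\mathcal H;\ M(\sigma)\in\mathcal H\cup\{0\},\ \forall\sigma\in\Sigma_d\}.$$

This convex cone excludes zero, and contains $[z,h]$ for all $z\in\mathbb R^p$ and $h\in\mathcal H$.

Suppose that $M\in\mathcal E\cap\hat{\mathcal H}$. By the last part of (10), some $M(P_i^2)$ is nonzero, and so belongs to $\mathcal H$. Hence, $M(\sigma_i)\in\mathcal H$. By (10) and $\mathcal H+C\subseteq\mathcal H$, the point $\bar x_i$ solves (2a). Thus, if (2a) is impossible, the two cones are disjoint.

Choose a nonzero linear functional that is nonnegative on $\hat{\mathcal H}$ and nonpositive on $\mathcal E$. If its kernel meets $\hat{\mathcal H}$, repeat the separation inside the kernel, and extend the new functional to $\mathcal L$. Continue in this way. The dimension drops each time, so after at most $\dim\mathcal L$ steps the common kernel misses $\hat{\mathcal H}$.

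The resulting list of functionals is $\succ0$ on $\hat{\mathcal H}$ and $\preceq0$ on $\mathcal E$. Take the corresponding vectors of $\mathcal P^\nu$ as the rows of $\Lambda$. Evaluation at $[z,h]$ and $[z,F(x)]$ gives (3). The number of rows is at most $\nu\binom{p+2d}{p}$.

(ii) *Sufficiency.* A sum-of-squares multiplier takes its values in $C^*$. Hence, (4) excludes $F(x)\in C$.

*Necessity.* We may assume that $X_G\ne\varnothing$. The set

$$\mathcal K=\operatorname{conv}\{[z,F(z,y)]:(z,y)\in X_G\}$$

is compact. If (2b) is impossible, (10) shows that $\mathcal K$ does not meet the closed convex cone

$$\hat C=\{M\in\mathcal L:M(\sigma)\in C,\ \forall\sigma\in\Sigma_d\}.$$

Strict separation gives an element of $\hat C^*$ that is negative on $\mathcal K$.

Since $C^{**}=C$, the cone $\hat C$ is dual to the cone of sum-of-squares multipliers of order $d$. The latter cone is therefore dense in $\hat C^*$. By compactness, a sufficiently close sum-of-squares multiplier is still negative on $\mathcal K$. This gives (4).

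(iii) Take $q=0$, so that $X_G=\{0,1\}^p$. For $a\in X_G$, let $\Delta_a$ be the affine function that agrees on $X_G$ with the Hamming distance from $a$. Put

$$F(z)=\big(1,(3\Delta_a(z)-1)_{a\in X_G}\big),\qquad C=\mathbb R_+^{1+2^p},\qquad\mathcal H=\{(u,v)\in C:u>0\}.$$

Both systems are impossible, because the component indexed by $a$ equals $-1$ at $z=a$.

Let $(\theta,(\lambda_a))$ be either a multiplier as in (ii), or the first row of $\Lambda$ that does not vanish identically on $X_G$. In both cases, its components are nonnegative on $X_G$ and are not all zero there. Its scalar product with $F$ is nonpositive on $X_G$.

Suppose that its degree is less than $p$. Then, $\sum_{z\in X_G}(-1)^{\Delta_a(z)}\lambda_a(z)=0$, and so

$$\lambda_a(a)\le\sum_{z\ne a}\lambda_a(z). \tag{11}$$

Summing the scalar products over $X_G$, we find

$$0\ge\sum_z\theta(z)+\sum_a\Big[2\sum_{z\ne a}\lambda_a(z)-\lambda_a(a)\Big]\ge\sum_z\theta(z)+\sum_a\sum_{z\ne a}\lambda_a(z).$$

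Together with (11), this forces all components to vanish on $X_G$, a contradiction. □

## 5. Extremum Problems: Optimality and Duality

Let $\varphi:X\to\mathbb R$ be convex, let $V\subseteq\mathbb R^m$ be a closed convex cone, and let $g:X\to\mathbb R^m$ be a $V$-function. Consider the problem

$$\varphi^*=\inf\{\varphi(x):x\in X_G,\ g(x)\in V\}, \tag{12}$$

with $\inf\varnothing=+\infty$. Put $C=\mathbb R_+\times V$ and $\mathcal H=\{u>0\}\times V$, and keep $d$ as in Theorem 1.1.

**Corollary 5.1.** A real number $\alpha$ satisfies $\alpha\le\varphi^*$ iff (3) holds, with $F=(\alpha-\varphi,g)$, for some polynomial matrix of degree at most $2d$. In particular, the choice $\alpha=\varphi(\bar x)$ gives a necessary and sufficient condition for a feasible point $\bar x$ to be a global minimizer.

**Proof.** The inequality $\alpha\le\varphi^*$ is equivalent to the impossibility of (2a). Apply Theorem 1.1(i). □

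**Corollary 5.2.** Let $X_G$ be nonempty and compact, and let $\varphi,g$ be continuous on it. Then,

$$\varphi^*=\sup_{\theta,\lambda}\ \min_{(z,y)\in X_G}\Big[\varphi(z,y)-\frac{\langle\lambda(z),g(z,y)\rangle}{\theta(z)}\Big], \tag{13}$$

where $\theta$ ranges over $1+\Sigma_d$ and $\lambda$ over the sum-of-squares multipliers of order $d$ for $V$.

**Proof.** At a feasible point, the bracket is at most $\varphi$. Hence, the right-hand side is at most $\varphi^*$.

Now, let $\alpha<\varphi^*$. System (2b) is impossible for $F=(\alpha-\varphi,g)$. Theorem 1.1(ii) gives $\theta\in\Sigma_d$ and $\lambda$ such that

$$\theta(z)(\alpha-\varphi(x))+\langle\lambda(z),g(x)\rangle<0,\qquad\forall x\in X_G.$$

By compactness, this remains true when a small $\varepsilon>0$ is added to $\theta$. Division by $\varepsilon$ then gives an admissible pair for which the minimum in (13) exceeds $\alpha$. □

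The denominator in (13) cannot be dropped, even when $p=1$. Given a degree $D$, take

$$G=\mathbb Z,\qquad X=[0,D+1],\qquad\varphi(z)=z,\qquad g(z)=z-\varepsilon,\qquad V=\mathbb R_+,$$

with $0<\varepsilon<2^{-D-2}$. Then, $\varphi^*=1$. Suppose that a nonnegative polynomial $\lambda$ of degree at most $D$ satisfies $\varphi-\lambda g\ge\frac12$ on $X_G$. Then, $\lambda(0)\ge1/(2\varepsilon)$, while $0\le\lambda\le1$ at $1,\dots,D+1$. The finite difference of $\lambda$ of order $D+1$ vanishes, so $\lambda(0)\le2^{D+1}$. This is a contradiction.

## 6. Concluding Remarks

For binary variables, interpolation on the cube gives degree bounds that are linear in $p$. Theorem 1.1 shows that, for cone functions, integer variables of unrestricted range cost at most a further logarithmic factor.

We have not determined whether this factor is necessary. It enters only through (6), where its order cannot be improved for general convex bodies (Refs. 10 and 16). Removing it by the present method would require more information about the particular bodies $K_d(\mu)$.

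The results concern the existence and the degree of multipliers. Conditions (3b) and (4) are still inequalities over $X_G$, and no efficient procedure for checking them is claimed.
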